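# On the Delay of Quadratic Convergence under an Error Bound when the Rank Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Yuan [4] proved that the Levenberg-Marquardt method converges quadratically under a local error bound, whatever the rank of the Jacobian. We determine how early such convergence can be guaranteed to begin. Let the error bound constant $c$ and the Lipschitz constant $L$ of the Jacobian be valid within distance $c/L$ of a solution, and let the starting point be within $\theta c/L$ of it, where $\theta\le 1/100$. For deterministic methods that are given neither $c$, $L$ nor the rank, the best worst-case reduction of the residual in $K$ steps, with $n$ unknowns, is $(\Theta(\theta))^E$, where $E=K$ for $K\le n$ and $E=2^{K-n+1}+n-2$ for $K\ge n$. On nonsingular problems Newton's method has $E=2^K-1$. In the worst case, halving the distance to the solution set takes exactly $n$ steps, and the best rate that is uniform in $n$ is linear. If the two conditions hold on the whole space, halving takes exactly $\lfloor\log_2n\rfloor+1$ steps, and the best order that is uniform in $n$ is $\sqrt2$. The upper bounds are attained with Levenberg-Marquardt steps.

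*AMS Subject Classifications:* 65H10, 65K05, 65Y20.

*Keywords:* Nonlinear equations, Levenberg-Marquardt method, error bound, lower complexity bounds.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $J$. We study the system

$$F(x)=0,\tag{1.1}$$

whose solution set $X^*$ is supposed to be nonempty. Vectors carry the Euclidean norm, derivatives carry the induced norm, and $N(x,b)$ is the closed ball with center $x$ and radius $b$. The Levenberg-Marquardt method moves from $x$ to $x+d(\mu)$, where

$$d(\mu)=-(J(x)^TJ(x)+\mu I)^{-1}J(x)^TF(x)\quad(\mu>0),\qquad d(0)=-J(x)^+F(x).\tag{1.2}$$

We write $F_k=F(x_k)$ and $J_k=J(x_k)$.

Near a solution $x^*$ with nonsingular Jacobian, Newton's method has two virtues. It converges quadratically, and it does so from the first step, on a ball whose radius is a fixed fraction of $c/L$ (see [10]). Here $c=\|J(x^*)^{-1}\|^{-1}$ and $L$ is a Lipschitz constant of $J$. The method needs to know neither number.

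The first virtue survives when nonsingularity is weakened to a local error bound. This was shown by Yamashita and Fukushima [11] for $\mu_k=\|F_k\|^2$, and by Fan and Yuan [4] for $\mu_k=\|F_k\|^\delta$ with $\delta\in[1,2]$. Later developments are surveyed in [5]. The proof in [4] splits the singular value decomposition (SVD) of $J_k$ at the rank of $J(x^*)$, which the method does not know. The experiments there, with $\mu_k=\alpha\|F_k\|^\delta$, depend strongly on $\alpha$ and $\delta$, and lead to a recommendation for problems of unknown rank. We ask whether some choice of the parameter, or some entirely different method, also recovers the second virtue for such problems.

**Definition 1.1:** *The class $\mathcal L(n,\theta)$ consists of the pairs $(F,x_0)$, with $n$ unknowns and $F(x_0)\ne0$, for which there are $x^*\in X^*$ and $c,L>0$ such that $\|x_0-x^*\|\le\theta c/L$ and*

$$\|J(y)-J(x)\|\le L\|y-x\|,\qquad \|F(x)\|\ge c\,\mathrm{dist}(x,X^*)\tag{1.3}$$

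*for all $x,y\in N(x^*,c/L)$. The class $\mathcal G(n,\theta)$ is defined by requiring (1.3) for all $x,y\in\mathbb R^n$. We call $\kappa=\|J(x^*)\|/c$ the condition number.*

Since $L$ may be increased, every problem satisfying the assumptions of [4] belongs to $\mathcal L(n,\theta)$ once $x_0\notin X^*$ is close enough to $x^*$. We always assume $0<\theta\le1/100$.

**Definition 1.2:** *A method is a deterministic rule that chooses $x_{k+1}\in\mathbb R^n$ from $x_0,\dots,x_k$ and the germs of $F$ at these points. It may depend on the dimensions, on $\theta$ and on the number $K\ge1$ of steps, but it has no other information on $F$. For a class $\mathcal P$ we put*

$$\mathcal E_K(\mathcal P)=\inf_{\text{methods}}\ \sup_{(F,x_0)\in\mathcal P}\ \min_{k\le K}\frac{\|F_k\|}{\|F_0\|}.$$

A method may therefore use memory and derivatives of all orders. Line search and trust region methods are included, with each trial point counted as a step.

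Newton's method on nonsingular problems achieves the reduction $(3\theta)^{2^K-1}$. In contrast, we prove that, with an absolute constant $C$,

$$(\theta/C)^{2^{K-j}+j-1}\le\mathcal E_K(\mathcal L(n,\theta))\le(5\theta)^{2^{K-j}+j-1},\qquad j=\min\{n-1,K\},\tag{1.4}$$

and

$$(\theta/C)^{2^{K-j}+2^j-2}\le\mathcal E_K(\mathcal G(n,\theta))\le(3\theta)^{2^{K-j}-1},\qquad j=\min\{\lfloor\log_2n\rfloor,\lceil K/2\rceil\}.\tag{1.5}$$

Thus the quadratic phase is delayed by $n-1$ steps under a local error bound, and by $\lfloor\log_2n\rfloor$ steps under a global one, however small $\theta$ is. For large $n$, the exponent is $K$ in (1.4) and of order $2^{K/2}$ in (1.5). This is consistent with [4], where the neighborhood may depend on $F$ in any way.

When the rank is known, Zeng's truncated Newton iteration [14] converges quadratically, and we shall see that it has no delay. When $L$ is known, Nesterov's method [9] has nonasymptotic guarantees for nondegenerate systems. Lower bounds for the global phase of Gauss-Newton type methods were obtained by Yudin and Gasnikov [13], who also describe a double logarithmic lower bound for the local phase due to Shi and Wang. These bounds are compatible with immediate quadratic convergence near a solution. The cost of unknown constants has been studied in convex optimization by Carmon and Hinder [3], and by Yang and Yang [12], who hide an unknown scale behind the answers of an affine function. Our construction is related to that idea, and ties each scale to a different rank. We know of no earlier lower bound that separates the error bound condition from nonsingularity in this way.

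Section 2 gives a Levenberg-Marquardt method that attains the upper bound in (1.4). The matching lower bound is proved in Sect. 3, and (1.5) in Sect. 4. The results are compared in Sect. 5.

## 2. Local Convergence of a Scale Invariant Levenberg-Marquardt Method

Let $(F,x_0)\in\mathcal L(n,\theta)$ and $r=\operatorname{rank}J(x^*)$. Our algorithms commute with the multiplication of $x$ and of $F$ by positive constants. In their analysis we may therefore replace $F(x)$ by $(L/c^2)F(cx/L)$, and assume $c=L=1$. Then

$$\|F(y)-F(x)-J(x)(y-x)\|\le\tfrac12\|y-x\|^2,\qquad x,y\in N(x^*,1).\tag{2.1}$$

Let $J(x)=\sum_i\sigma_iu_iv_i^T$ be an SVD, with $\sigma_1\ge\sigma_2\ge\cdots$ and $\sigma_i=0$ for $i>\operatorname{rank}J(x)$. For $0\le s\le\operatorname{rank}J(x)$ define

$$P_s=\sum_{i\le s}u_iu_i^T,\qquad p_s=-\sum_{i\le s}\frac{u_i^TF(x)}{\sigma_i}v_i,\qquad w_s=\|F(x)+J(x)p_s\|=\|(I-P_s)F(x)\|.$$

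We write $\epsilon=\mathrm{dist}(x,X^*)$ and $\epsilon_k=\mathrm{dist}(x_k,X^*)$. We shall often use Weyl's inequality, by which corresponding singular values of two matrices differ by at most the norm of their difference.

The first lemma combines the argument of [4, Lemma 2.3] with the constancy of the rank on $X^*$, which is due to Behling and Iusem [1].

**Lemma 2.1:** *The nonzero singular values of $J(x^*)$ are at least $1$. If $x\in N(x^*,1/4)$ and $\epsilon>0$, then $r\ge1$ and*

$$\sigma_r\ge1-\epsilon,\qquad\sigma_{r+1}\le\epsilon,\qquad w_r\le\tfrac32\epsilon^2,\qquad\|p_s\|\le(1+\epsilon)\epsilon\quad(s\le r).$$

*Proof:* Let $z\in X^*\cap N(x^*,1/2)$, and let $v$ be a unit vector orthogonal to $\ker J(z)$. For small $t>0$, let $z+th_t$ be a solution nearest to $z+tv$. Then $\|h_t\|\le2$, and (2.1) gives $\|J(z)h_t\|\le2t$. Hence $h_t\to h\in\ker J(z)$ along some sequence $t\to0$. Dividing $\|F(z+tv)\|\ge t\|v-h_t\|$ by $t$, we obtain

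$$\|J(z)v\|\ge\|v-h\|\ge1.$$

So $J(z)$ has no singular value in $(0,1)$. As $\|J(z)-J(x^*)\|\le1/2$, its rank is $r$.

Now take for $z$ a solution nearest to $x$. Weyl's inequality gives the bounds on $\sigma_{r+1}$ and, if $r\ge1$, on $\sigma_r$. By (2.1), $F(x)=J(x)(x-z)+\eta$ with $\|\eta\|\le\epsilon^2/2$. Therefore

$$w_r\le\sigma_{r+1}\epsilon+\tfrac12\epsilon^2\le\tfrac32\epsilon^2,\qquad\|p_s\|\le\epsilon+\frac{\epsilon^2}{2(1-\epsilon)}\le(1+\epsilon)\epsilon.$$

Finally, $r=0$ would give $\epsilon\le\|F(x)\|=w_0\le\frac32\epsilon^2$, which is impossible. □

If $r$ is known, one can take $x_{k+1}=x_k+p_r$ as in [14]. For $r=m=n$ this is Newton's method. Lemma 2.1 and (2.1) give $\epsilon_{k+1}\le\|F_{k+1}\|\le3\epsilon_k^2$. By induction, the iterates stay in $N(x^*,3\theta)$ and

$$\|F_K\|\le(3\theta)^{2^K-1}\|F_0\|.\tag{2.2}$$

Knowing $c$ is as good as knowing $r$, because $r$ is the number of singular values of $J_0$ above $c/2$. Without this information, we approach $r$ from below. As in Moré [7], the parameter is determined by a bound on the step length.

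**Algorithm 2.1:** *(Levenberg-Marquardt method with increasing rank estimates)*

*Step 1: Given $x_0$ and $\theta$, set $s_{-1}:=1$ and $k:=0$.*

*Step 2: If $F_k=0$, stop. Compute the SVD of $J_k$. Let $s_k$ be the least $s$ with $s_{k-1}\le s\le\operatorname{rank}J_k$ such that*

$$\sigma_{s+1}\le2\theta\sigma_s\qquad\text{and}\qquad w_s\le2\theta\|F_k\|.\tag{2.3}$$

*Step 3: Let $\mu_k$ be the least $\mu\ge0$ with $\|d(\mu)\|\le2\|p_{s_k}\|$. Set $d_k:=d(\mu_k)$ and $x_{k+1}:=x_k+d_k$.*

*Step 4: Increase $k$ by one and return to Step 2.*

If the algorithm stops, we continue the sequence as a constant. Put $\rho_k=F_k+J_kd_k$. The step $d_k$ minimizes $\|F_k+J_kd\|^2+\mu_k\|d\|^2$, and either $\mu_k=0$ or $\|d_k\|=2\|p_{s_k}\|$. Hence

$$J_k^T\rho_k=-\mu_kd_k,\qquad\|\rho_k\|\le w_{s_k}.\tag{2.4}$$

**Lemma 2.2:** *Suppose that $x_k\in N(x^*,1/4)$, $0<\epsilon_k\le\theta$ and $s_{k-1}\le r$. Then $s_k$ exists, $s_k\le r$, and the following hold.*

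*(a) $\|d_k\|\le2.02\,\epsilon_k$, $\ \|F_{k+1}-\rho_k\|\le2.05\,\epsilon_k^2$, and $\|F_{k+1}\|\le5\theta\|F_k\|$.*

*(b) If $z\in X^*\cap N(x_k,\theta)$, then $\|x_{k+1}-z\|\le\|x_k-z\|$ or $\|F_{k+1}\|\le3\|x_k-z\|^2$. In particular, $\epsilon_{k+1}\le\epsilon_k$.*

*(c) If $s_{k+1}=s_k$, then $\|F_{k+1}\|\le5\epsilon_k^2$.*

*Proof:* By Lemma 2.1 and $\epsilon_k\le\|F_k\|$, the index $s=r$ satisfies (2.3). Thus $s_k\le r$ and $\|d_k\|\le2(1+\theta)\epsilon_k$. The rest of (a) follows from (2.1), (2.3) and (2.4).

For (b) we use Hanke's monotonicity argument [6]. Let $h=z-x_k$, so that $\|F_k+J_kh\|\le\|h\|^2/2$. If $\|\rho_k\|\le\|h\|^2/2$, then (a) gives the second alternative. Otherwise, by (2.4),

$$\mu_kd_k^T(h-d_k)=\rho_k^T\big(\rho_k-(F_k+J_kh)\big)>0.$$

Then $d_k^T(h-d_k)>0$, which implies $\|h-d_k\|\le\|h\|$. When $z$ is a nearest solution, either alternative gives $\epsilon_{k+1}\le\epsilon_k$.

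For (c), write $s=s_k$, and let $\sigma_i$ and $v_i$ refer to $J_k$. If $\mu_k>0$, the component of $d_k$ in the span of $v_1,\dots,v_s$ has norm at most $\|p_s\|=\|d_k\|/2$. The orthogonal component then has norm at least $\frac{\sqrt3}2\|d_k\|$. The vector $J_k^T\rho_k$ is parallel to $d_k$, and its orthogonal component has norm at most $\sigma_{s+1}\|\rho_k\|$. Consequently

$$\|J_k^T\rho_k\|\le\tfrac2{\sqrt3}\sigma_{s+1}\|\rho_k\|\le3\theta\sigma_s\|\rho_k\|.$$

This also holds if $\mu_k=0$. Moreover $\|J_{k+1}-J_k\|\le2.02\,\theta\le3\theta\sigma_s$, because $\sigma_s\ge0.99$. Let $P$ be the projector $P_s$ at $x_{k+1}$. Then

$$(1-3\theta)\sigma_s\|P\rho_k\|\le\|J_{k+1}^T\rho_k\|\le6\theta\sigma_s\|\rho_k\|.$$

So $\|P\rho_k\|\le0.1\|\rho_k\|$, and by orthogonality $\|(I-P)\rho_k\|\ge0.99\|\rho_k\|$. With $\eta=F_{k+1}-\rho_k$, the second test in (2.3) at $x_{k+1}$ yields

$$0.99\|\rho_k\|-\|\eta\|\le\|(I-P)F_{k+1}\|\le0.02(\|\rho_k\|+\|\eta\|).$$

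Thus $\|\rho_k\|\le1.06\|\eta\|$ and $\|F_{k+1}\|\le2.06\|\eta\|\le5\epsilon_k^2$. □

**Theorem 2.1:** *Let $(F,x_0)\in\mathcal L(n,\theta)$ with $\theta\le1/100$. Then Algorithm 2.1 is well defined, and its iterates converge quadratically to a solution. For every $K\ge1$,*

$$\|F_K\|\le(5\theta)^{2^{K-j}+j-1}\|F_0\|,\qquad\mathrm{dist}(x_K,X^*)\le(5\theta)^{2^{K-j}-1}\mathrm{dist}(x_0,X^*),\tag{2.5}$$

*where*

$$j=\min\Big\{r-1,\ \Big\lfloor\frac{\log\kappa}{\log(1/(3\theta))}\Big\rfloor,\ K\Big\}.$$

*In particular, the upper bound in (1.4) holds.*

*Proof:* Lemma 2.2 preserves the conditions $\epsilon_k\le\theta$ and $s_{k-1}\le r$, so it applies as long as the iterates remain in $N(x^*,1/4)$. Suppose that $x_l$ is the first iterate outside $N(x^*,\theta)$. Parts (a) and (b), with $z=x^*$, give $\|x_l-x^*\|\le3.02\,\theta$ and $\|F_l\|\le3\theta^2$. By (a) and induction, the later steps have total length at most

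$$\frac{2.02\cdot3\theta^2}{1-5\theta}\le0.07\,\theta.$$

Hence all iterates lie in $N(x^*,4\theta)$, and the algorithm is well defined.

Call step $k$ a jump if $s_{k+1}>s_k$. At a jump, $s=s_k<r$. The singular values $\sigma_i^*$ of $J(x^*)$ and $\sigma_i$ of $J_k$ satisfy $|\sigma_i-\sigma_i^*|\le4\theta\le4\theta\sigma_i^*$ for $i\le r$. So (2.3) implies $\sigma_{s+1}^*\le3\theta\sigma_s^*$. Different jumps have different values of $s$, and $\sigma_1^*/\sigma_r^*\le\kappa$. Therefore the number $i$ of jumps among the first $K$ steps is at most $j$.

A jump multiplies $\|F_k\|$ by at most $5\theta$ and does not increase $\epsilon_k$. At any other step,

$$5\epsilon_{k+1}\le(5\epsilon_k)^2,\qquad\|F_{k+1}\|\le5\epsilon_k\|F_k\|.$$

So the $l$-th step that is not a jump multiplies both $\epsilon_k$ and $\|F_k\|$ by at most $(5\theta)^{2^{l-1}}$. This proves (2.5) with $i$ in place of $j$. Both exponents are nonincreasing in $i\in\{0,\dots,K\}$, so (2.5) and the upper bound in (1.4) follow.

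The step lengths are summable, so $x_k\to\bar x\in X^*$. After the last jump,

$$\|x_{k+1}-\bar x\|\le2.02\sum_{l>k}\epsilon_l\le11\epsilon_k^2\le11\|x_k-\bar x\|^2.\qquad\square$$

## 3. Lower Bound under the Local Error Bound Condition

We construct $n$ maps that agree near $x_0=0$. The $r$-th map has solutions of rank $r$, and reveals itself only in a spherical shell $S_r$. The shells are disjoint, so a method has to search through them.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi(t)=1$ for $t\le1/4$ and $\chi(t)=0$ for $t\ge1/2$, and let $M=\max|\chi''|$. Constants in $O(\cdot)$ depend only on $\chi$, and in particular not on the dimension. Put

$$\gamma=\theta/C_0,$$

where $C_0\ge\max\{200,M\}$ is a sufficiently large absolute constant.

We call $g\in C^\infty(\mathbb R)$ *admissible* if $g(\tau)=1-\tau$ for $|\tau-1|\ge1/4$ and $|g''|\le M\gamma$. Such a function satisfies $|g'+1|\le0.1$ and has a single zero $\tau^*\in(3/4,5/4)$. The next lemma is a standard resisting oracle argument in the sense of Nemirovsky and Yudin [8]. It accounts for the quadratic phase.

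**Lemma 3.1:** *Let a deterministic rule choose $\tau_1,\dots,\tau_l\in\mathbb R$, each from the germs of $g$ at the preceding points. Then there is an admissible $g$ for which*

$$|g(\tau_i)|\ge\tfrac12(\gamma/2)^{2^l-1},\qquad i=1,\dots,l.$$

*Proof:* Let $b_0=1/2$ and $b_{i+1}=\gamma b_i^2$, so that $b_l$ is the asserted bound. Start with $g_0(\tau)=1-\tau$ and $\zeta_0=1$. Suppose that $g_i$ is admissible and equals $\zeta_i-\tau$ on the interval $I_i=(\zeta_i-b_i,\zeta_i+b_i)$, which contains none of $\tau_1,\dots,\tau_i$. Let $\tau_{i+1}$ be the next point chosen for $g_i$. Select the sign in $\zeta_{i+1}=\zeta_i\pm b_{i+1}$ so that $\tau_{i+1}\notin I_{i+1}$, and with the same sign put

$$g_{i+1}(\tau)=g_i(\tau)\pm b_{i+1}\chi(|\tau-\zeta_i|/b_i).$$

The added term is supported in $I_i\cap[3/4,5/4]$, where $g_i''=0$. So $g_{i+1}$ is admissible and has the same germs as $g_i$ at $\tau_1,\dots,\tau_i$. Since $2b_{i+1}\le b_i/4$, we have $I_{i+1}\subset I_i$ and $g_{i+1}(\tau)=\zeta_{i+1}-\tau$ on $I_{i+1}$. Finally, $g_l$ is decreasing, so $|g_l|\ge b_l$ outside $I_l$. □

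Write $x=(\xi_1,\dots,\xi_n)$. Take numbers $t_1,\dots,t_n$ with $t_1=1$ and $t_{i+1}\ge t_i/\gamma$, and define an affine map $A$ by

$$A_i(x)=f_i\,(1-\xi_i/t_i),\qquad f_i=\gamma^{i-1}.$$

For $1\le r\le n$ and an admissible $g$, put

$$z=(\xi_r,\dots,\xi_n)/t_r,\qquad\tau(z)=z_1-\gamma\big(1-\chi(\|z\|)\big)\|z\|^2,$$

and define $\Phi^r:\mathbb R^n\to\mathbb R^n$ by

$$\Phi^r_i(x)=\begin{cases}A_i(x),&i<r,\\ f_r\,g(\tau(z)),&i=r,\\ \chi(\|z\|)A_i(x),&i>r.\end{cases}\tag{3.1}$$

Let $Z_r$ be the zero set of $\Phi^r$, and let

$$c_r=\frac{f_r}{3t_r},\qquad L_r=\frac{\gamma f_r}{t_r^2}.$$

**Lemma 3.2:** *The map $\Phi^r$ has the following properties.*

*(a) $\Phi^r=A$ on $N(0,t_r/4)$. If $r<n$, then $\Phi_n^r\ge0$ everywhere.*

*(b) Every $x\in Z_r$ satisfies $3t_r/4\le\|x\|\le2t_r/\gamma$, and some $x^*\in Z_r$ satisfies $\|x^*\|\le2t_r$ and $\|(\Phi^r)'(x^*)\|\le1.1$.*

*(c) $\|(\Phi_1^r,\dots,\Phi_r^r)(x)\|\ge c_r\,\mathrm{dist}(x,Z_r)$ for all $x$.*

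*(d) $\|(\Phi^r)''(x)\|=O(L_r)$ for all $x$.*

*Proof:* If $\|z\|\le1/4$, then $\tau(z)=z_1$ and $g(z_1)=1-z_1$. If $\chi(\|z\|)\ne0$, then $|\xi_n|\le t_r/2$, so $A_n(x)>0$. This proves (a).

Let $\Gamma$ be the sphere with center $z^0=(1/(2\gamma),0,\dots,0)$ and radius $R=\sqrt{1-4\gamma\tau^*}/(2\gamma)$. It is the zero set of

$$\psi(z)=z_1-\gamma\|z\|^2-\tau^*=\gamma\big(R^2-\|z-z^0\|^2\big).$$

For $\|z\|\ge1/2$ we have $\tau(z)-\tau^*=\psi(z)$. For $\|z\|\le1/2$ we have $|\psi(z)|\ge1/4$, so these two quantities differ by at most $\gamma/4\le\gamma|\psi(z)|$. Hence $g(\tau(z))$ vanishes exactly on $\Gamma$, and

$$|g(\tau(z))|\ge0.9(1-\gamma)\gamma R\,\mathrm{dist}(z,\Gamma)\ge\tfrac13\mathrm{dist}(z,\Gamma).\tag{3.2}$$

On $\Gamma$ we have $3/4\le z_1\le\|z\|\le1/\gamma$, so that $\chi(\|z\|)=0$. Thus

$$Z_r=\{x:\ \xi_i=t_i\ (i<r),\ z\in\Gamma\}.$$

Part (c) follows from (3.2) and $f_i/t_i\ge c_r$ for $i<r$. The point of $\Gamma$ nearest to the origin has norm $2\tau^*/(1+\sqrt{1-4\gamma\tau^*})\le3/2$, and $\|(t_1,\dots,t_{r-1})\|\le2\gamma t_r$. This gives the bounds on $\|x\|$ and $\|x^*\|$ in (b).

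If $\tau(z)\ge3/4$, then $\|z\|\ge3/4$ and $\|z-z^0\|\le1/(2\gamma)$. Therefore

$$\|\tau'(z)\|=2\gamma\|z-z^0\|\le1\qquad\text{whenever }\tau(z)\ge3/4.\tag{3.3}$$

At $x^*$, the first $r$ rows of the Jacobian are thus orthogonal and have norm at most $1.1$, and the other rows vanish. This completes (b).

We have $\|\tau''\|=O(\gamma)$, and $g''$ vanishes below $3/4$. By (3.3), $\|(g\circ\tau)''\|=O(\gamma)$. The vector $(A_i)_{i>r}$ is an affine function of $z$, whose value and derivative on $\|z\|\le1/2$ are $O(\gamma f_r)$. Its product with $\chi(\|z\|)$ therefore has second derivative $O(\gamma f_r)$. Passing from $z$ to $x$ divides second derivatives by $t_r^2$, which gives (d). □

Next we conceal $\Phi^r$ far from the origin. Let $H$ be a $C^\infty$ map from $\mathbb R^n\setminus\{0\}$ to $\mathbb R^n$ with $H_n(x)\ge f_n/2$ for $\|x\|\ge1$. Put $G^n=\Phi^n$ and $T_n=\infty$. For $r<n$, put

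$$T_r=t_{r+1}/8,\qquad\alpha(x)=\chi\big(\|x\|/(2T_r)\big),\qquad\beta(x)=\chi\big(\|x\|/T_r\big),$$

$$G_i^r=\alpha\Phi_i^r+(1-\alpha)H_i\quad(i<n),\qquad G_n^r=\alpha\Phi_n^r+(1-\beta)H_n.$$

These maps are $C^\infty$ on $\mathbb R^n$. The definition and Lemma 3.2(a) give

$$\begin{aligned}G^r&=\Phi^r&&\text{if }\|x\|\le T_r/4,&\qquad G_i^r&=\Phi_i^r\ \ (i\le r)&&\text{if }\|x\|\le T_r/2,\\ G^r&=H&&\text{if }\|x\|\ge T_r,&G_n^r&\ge H_n&&\text{if }\|x\|\ge T_r/2.\end{aligned}\tag{3.4}$$

The shells

$$S_r=\{x:\ t_r/4\le\|x\|\le T_r\},\qquad r=1,\dots,n,$$

are closed and pairwise disjoint. Near a point outside $S_r$, the map $G^r$ equals $A$ or $H$, and so does not depend on $g$.

**Lemma 3.3:** *Apply a method to $F=G^r$ with $x_0=0$, and suppose that $x_1,\dots,x_j\notin S_r$, a property that does not depend on $g$. Then, for each $K\ge j$, there is an admissible $g$ such that*

$$\mathrm{dist}(x_k,X^*)\ge\tfrac23\,\mathrm{dist}(x_0,X^*),\qquad k\le j,\tag{3.5}$$

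$$\|F_k\|\ge\tfrac14(\gamma/2)^{2^{K-j}+n-2}\|F_0\|,\qquad k\le K.\tag{3.6}$$

*Proof:* Since $2t_r\le T_r/4$, Lemma 3.2 and (3.4) show that $x^*\in X^*\subset Z_r\cap N(0,T_r/2)$ and

$$3t_r/4\le\mathrm{dist}(0,X^*)\le2t_r.$$

A point outside $S_r$ is either within $t_r/4$ of the origin, or at distance at least $T_r/2$ from $X^*$. In both cases (3.5) holds, and the residual at the point is at least $f_n/2$.

At every point, (3.4) gives

$$\|G^r(x)\|\ge f_n\min\{|g(\tau(z))|,\ 1/2\}.$$

The germ of $G^r$ at $x$ is determined by $x$ and the germ of $g$ at $\tau(z)$. So the values of $\tau$ at $x_{j+1},\dots,x_K$ are produced by a rule as in Lemma 3.1, with $l=K-j$. That lemma, together with $f_n=\gamma^{n-1}$ and $\|F_0\|\le2$, proves (3.6). □

Adding unknowns on which $F$ does not depend, and equations $0=0$, changes neither residuals, distances nor the constants in (1.3). Hence a lower bound in one dimension holds in all higher dimensions.

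**Theorem 3.1:** *Let $\theta\le1/100$, $n,K\ge1$ and $j=\min\{n-1,K\}$. For every method there is a square $C^\infty$ problem in $\mathcal L(n,\theta)$, with $\kappa\le4(C_0/\theta)^{2j}$, such that (3.5) holds and*

$$\min_{k\le K}\|F_k\|\ge\Big(\frac{\theta}{8C_0}\Big)^{2^{K-j}+j-1}\|F_0\|.\tag{3.7}$$

*Consequently (1.4) holds, and the least number of steps within which a method can guarantee to halve the distance to $X^*$ on $\mathcal L(n,\theta)$ is exactly $n$.*

*Proof:* To construct the problem, we may assume $n=j+1$. Choose $t_i=\gamma^{1-i}$ and

$$H_i=A_i\quad(i<n),\qquad H_n(x)=f_n\big(1-\chi(\|x\|/t_n)\,\xi_n/t_n\big).$$

Then $H_n\ge f_n/2$, and $H=A$ on $N(0,t_n/4)$. So $G^r=H$ outside $S_r$, for every $r$.

We check that $(G^r,0)\in\mathcal L(n,\theta)$ for every $r$ and every admissible $g$. Take $x^*$ from Lemma 3.2(b), and put

$$c=c_r,\qquad L=C_0L_r/6,\qquad\text{so that}\qquad c/L=2t_r/\theta.\tag{3.8}$$

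Then $\|x^*\|\le\theta c/L$. Since $C_0\ge200$, the ball $N(x^*,2c/L)$ lies in the interior of $N(0,T_r/4)$, where $G^r=\Phi^r$. The Lipschitz condition follows from Lemma 3.2(d) when $C_0$ is large enough. For $x\in N(x^*,c/L)$, a nearest point of $Z_r$ lies in $N(x^*,2c/L)$, and is therefore a zero of $G^r$. So Lemma 3.2(c) gives the error bound. Also $\kappa\le1.1/c_r\le4\gamma^{-2j}$.

Now run the method on $H$ from $x_0=0$. The points $x_1,\dots,x_{n-1}$ miss at least one of the $n$ shells, say $S_r$. The method produces the same points on $G^r$. Lemma 3.3 gives (3.5) and, as the exponent is at least one, (3.7).

Taking $K=n-1$ shows that $n-1$ steps do not suffice to halve the distance when $n\ge2$. By Theorem 2.1, $n$ steps do. □

**Remark:** *Randomization does not remove the delay. Fix $g$. The first $K$ iterates of any run on $H$ meet at most $K$ shells. So, for any randomized method, there is an $r$ such that the probability of halving the distance on $G^r$ within $K$ steps is at most $K/n$.*

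The cutoff functions are needed only because a method is allowed to see whole germs.

**Corollary 3.1:** *If a method uses only the values and the derivatives of $F$ up to a fixed finite order at the iterates, then (3.7), with $32C_0$ in place of $8C_0$, holds for some square polynomial problem in $\mathcal L(n,\theta)$.*

*Proof:* Again let $n=j+1$. Take the map $G^r$ that Theorem 3.1 provides for $\theta/4$, with its constants $c$ and $L$. Put $b=c/L$ and $D=N(x^*,2b)$.

Near $D$ we can write $G^r=WQ$, where $Q=(\Phi_1^r,\dots,\Phi_r^r)^T$ and $W$ is a smooth $n\times r$ matrix whose upper block is the identity. Indeed, $\Phi_i^r/\Phi_r^r$ extends smoothly for $i>r$, because the numerator vanishes for $\|z\|\ge1/2$ and the denominator is nonzero for $\|z\|<3/4$. On $D$ we have $\|\tau'(z)\|\ge1-O(\gamma\|z\|)\ge1-O(1/C_0)$. So the $r$ singular values of $Q'$ are at least $2c$ there, when $C_0$ is large enough.

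Near each of the iterates $x_0,\dots,x_K$ that lies outside $D$, write $G^r=WQ$ with $Q=(1,0,\dots,0)^T$ and $W=(G^r,0,\dots,0)$. Extend $W$ and $Q$ smoothly to $\mathbb R^n$. There are polynomial maps $\tilde W$ and $\tilde Q$, arbitrarily close to $W$ and $Q$ in $C^2(D)$, with the same derivatives up to the given order at $x^*,x_0,\dots,x_K$. They are obtained by Weierstrass approximation, with derivatives, on a large ball, followed by a small Hermite interpolation correction.

The method produces the same iterates and residuals on $\tilde F=\tilde W\tilde Q$ as on $G^r$. If the approximation is close enough, then on $D$ the Jacobian of $\tilde F$ is $2L$-Lipschitz, $\|\tilde F\|\ge\|\tilde Q\|/2$, and the $r$ singular values of $\tilde Q'$ are at least $c$. For $x\in N(x^*,b)$ we claim that

$$\mathrm{dist}(x,\tilde Q^{-1}(0))\le\|\tilde Q(x)\|/c.$$

If the right side is at least $b$, this follows from $\tilde Q(x^*)=0$. Otherwise, the solution of $\dot y=-\tilde Q'(y)^+\tilde Q(x)$, $y(0)=x$, has speed at most $\|\tilde Q(x)\|/c$, remains in $D$ up to time $1$, and then reaches a zero of $\tilde Q$.

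Thus $\tilde F$ satisfies (1.3) on $N(x^*,b)$ with the constants $c/2$ and $2L$. Since $\|x^*\|\le\theta b/4$, we have $(\tilde F,0)\in\mathcal L(n,\theta)$. □

## 4. Optimal Order under the Global Error Bound Condition

When (1.3) holds everywhere, a point with small residual is close to a solution, however far it is from $x_0$. This allows bisection to replace the sequential search. For the upper bound, let $(F,x_0)\in\mathcal G(n,\theta)$ and assume again that $c=L=1$.

Given a point $x$ and a level $\lambda\ge0$, let $d[\lambda]$ be the shortest $d$ with $\|F(x)+J(x)d\|\le\lambda$, and put $d[\lambda]=0$ if there is none. When it is nonzero, this is a step of the form (1.2), with the parameter chosen by a discrepancy rule as in [6]. We say that $\lambda$ is *accepted* at $x$ if

$$\|F(x+d[\lambda])\|\le2\lambda.$$

**Lemma 4.1:** *(a) Every level $\lambda\ge\frac12\mathrm{dist}(x,X^*)^2$ is accepted at $x$.*

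*(b) If $\|F(y_0)\|\le a<1$ and*

$$y_{l+1}=y_l+d\big[\tfrac12a^{2^l}\|F(y_l)\|\big],\tag{4.1}$$

*where the step is computed at $y_l$, then $\|F(y_l)\|\le a^{2^l-1}\|F(y_0)\|$ for all $l$.*

*Proof:* In (a), the step to a nearest solution is feasible by (2.1), which now holds on $\mathbb R^n$. So $\|d[\lambda]\|\le\epsilon$ and $\|F(x+d[\lambda])\|\le\lambda+\epsilon^2/2\le2\lambda$.

If (b) holds for $l$, then $\|F(y_l)\|\le a^{2^l}$. The level in (4.1) is then at least $\frac12\|F(y_l)\|^2\ge\frac12\mathrm{dist}(y_l,X^*)^2$. It is accepted, which gives (b) for $l+1$. □

Bisection over a logarithmic scale of parameters was used for stochastic gradient methods in [2]. Here we bisect over levels.

**Algorithm 4.1:** *(Levenberg-Marquardt method with an initial bisection)*

*Step 1: Given $x_0$, levels $\lambda_1\ge\dots\ge\lambda_q$ and $a\in(0,1)$, set $i_-:=0$ and $i_+:=q+1$.*

*Step 2: While $i_+-i_->1$, test $\lambda_i$ at $x_0$ for $i=\lfloor(i_-+i_+)/2\rfloor$. Set $i_-:=i$ if it is accepted, and $i_+:=i$ otherwise.*

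*Step 3: Let $y_0$ be a point of least residual among $x_0$ and the trial points, and iterate (4.1).*

Step 2 uses at most $\lfloor\log_2q\rfloor+1$ trial points. It ends with $i_+=i_-+1$, where $\lambda_{i_-}$ was accepted unless $i_-=0$, and $\lambda_{i_+}$ was rejected unless $i_+=q+1$. Acceptance need not be monotone in the level for this to hold.

**Theorem 4.1:** *Let $\theta\le1/100$ and $n,K\ge1$. Then (1.5) holds with $C=8C_0$, and the lower bound already holds for square $C^\infty$ problems. The least number of steps within which a method can guarantee to halve the distance to $X^*$ on $\mathcal G(n,\theta)$ is exactly $\lfloor\log_2n\rfloor+1$.*

*Proof:* We begin with the upper bound, which is trivial if $K=j$. Let $K>j$.

Suppose first that $j=\lfloor\log_2n\rfloor$. Take $q=n$, $a=(3\theta)^2$ and $\lambda_s=w_s$, computed at $x_0$. For $s>\operatorname{rank}J_0$, repeat the last value. Let $r=\operatorname{rank}J(x^*)$. If $i_-\ge r$, then $\|F(y_0)\|\le2w_r\le3\epsilon_0^2$ by Lemma 2.1. Otherwise $s=i_+\le r$, and $w_s$ was rejected, so $w_s<\epsilon_0^2/2$. Since $p_s$ is feasible for this level, the residual at the rejected trial point is at most $w_s+\|p_s\|^2/2\le3\epsilon_0^2$. In both cases,

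$$\mathrm{dist}(y_0,X^*)\le\|F(y_0)\|\le3\epsilon_0^2\le\min\{a,\ 3\theta\epsilon_0\}.$$

So $j+1$ steps halve the distance and multiply the residual by at most $3\theta$. By Lemma 4.1(b), the remaining $K-j-1$ steps give a further factor $(3\theta)^{2^{K-j}-2}$, as required.

Suppose next that $j=\lceil K/2\rceil$. Take $q=2^j-1$, $a=\theta$ and $\lambda_i=\frac12\theta^i\|F_0\|$. The bisection takes $j$ steps, and $\|F(y_0)\|\le\theta^{i_-}\|F_0\|$. If $i_-=q$, we are done, because $j\ge K-j$. Otherwise $\lambda_{i_+}<\epsilon_0^2/2\le\theta^2/2$, so

$$\|F(y_0)\|\le2\lambda_{i_+}/\theta<\theta.$$

Lemma 4.1(b) then gives the factor $\theta^{2^{K-j}-1}$ in the remaining $K-j$ steps. Both choices of the levels are scale invariant, so the normalization $c=L=1$ is legitimate.

We prove the lower bound for any integer $j$ with $0\le j\le K$ and $2^j\le n$. We may assume $n=2^j$. In the construction of Sect. 3, choose

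$$H(x)=(0,\dots,0,\|x\|)^T,\qquad t_{r+1}=64/L_r.$$

For $r<n$ this gives $T_r=8/L_r\ge8t_r/\gamma$.

We claim that $(G^r,0)\in\mathcal G(n,\theta)$, with the constants (3.8). For $r=n$ this is Lemma 3.2. Let $r<n$ and $T=T_r$. Then $Z_r\subset N(0,T/4)$, so $X^*=Z_r$ by (3.4). For $\|x\|\le T/2$, the error bound follows from Lemma 3.2(c). For $\|x\|\ge T/2$,

$$\|G^r(x)\|\ge\|x\|\ge\tfrac12\|x-x^*\|\ge c_r\,\mathrm{dist}(x,X^*).$$

We have $\|\Phi^r(0)\|\le2$, $\|(\Phi^r)'(0)\|=1$ and $\|(\Phi^r)''\|=O(1/T)$. Hence, on $T/4\le\|x\|\le T$, the derivatives of $\Phi^r$ of order $l=0,1,2$ are $O(T^{1-l})$. The same holds for $H$, while the derivatives of $\alpha$ and $\beta$ are $O(T^{-l})$. By the product rule, $\|(G^r)''\|=O(1/T)=O(L_r)$ in this region. Inside it $G^r=\Phi^r$, and outside it $G^r=H$, so this bound holds everywhere. The claim follows when $C_0$ is large enough.

Now fix a method and an admissible $g$. We keep a set $I$ of indices $r$ for which the runs on $G^r$ have so far produced the same points and the same germs, with no point in $S_r$. Initially $I=\{1,\dots,n\}$. The next point $x$ is the same for all $r\in I$, and lies in at most one shell. For every other $r\in I$, either $\|x\|<t_r/4$ and the germ at $x$ is that of $A$, or $\|x\|>T_r$ and the germ is that of $H$. Replace $I$ by the larger of these two groups, which has at least $\lfloor|I|/2\rfloor$ elements.

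After $j$ steps, $I$ still contains an index $r$. Lemma 3.3 with $n=2^j$ gives the lower bound in (1.5). With $j=\lfloor\log_2n\rfloor$, inequality (3.5) shows that $j$ steps do not suffice to halve the distance. □

## 5. Comparison of the Bounds

Table 1 collects the optimal worst-case numbers of steps for deterministic methods. Here $\theta\le1/100$ is fixed, and the implied constants depend only on $\theta$. The first column follows from (2.2) and the case $n=1$ of Theorem 3.1. The other columns follow from Theorems 2.1, 3.1 and 4.1.

**Table 1.** Optimal worst-case number of steps

| Task | Rank known | $\mathcal G(n,\theta)$ | $\mathcal L(n,\theta)$ |
|---|---|---|---|
| Halve the distance to $X^*$ | $1$ | $\lfloor\log_2n\rfloor+1$ | $n$ |
| Multiply the residual by $2^{-B}$, with $n$ fixed and $B$ large | $\log_2B+O(1)$ | $\log_2B+\log_2n+O(1)$ | $\log_2B+n+O(1)$ |
| Multiply the residual by $2^{-B}$, uniformly in $n$ | $\log_2B+O(1)$ | $2\log_2B+O(1)$ | $\Theta(B)$ |

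The last row corresponds to order $2$, order $\sqrt2$ and linear convergence, respectively.

The problems that force a long delay are ill conditioned, and Theorem 2.1 shows that they must be. For the problems in $\mathcal L(n,\theta)$ with condition number at most $\bar\kappa$, where $\bar\kappa\ge4$, Theorems 2.1 and 3.1 show that the optimal number of steps for halving the distance is, up to absolute constant factors,

$$\min\Big\{n,\ 1+\frac{\log\bar\kappa}{\log(1/\theta)}\Big\}.$$

In particular, a method can guarantee to halve the distance on all of them within $K<n$ steps only if

$$\theta<C_0\,(4/\bar\kappa)^{1/(2K)}.$$

So no choice of the Levenberg-Marquardt parameter, made without knowledge of the rank or the constants, can extend the theorem of [4] to immediate quadratic convergence on a fixed fraction of the radius $c/L$.

The degree of the polynomials in Corollary 3.1 is not controlled. We do not know the optimal delay for polynomial systems of a fixed degree.
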